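# Expert with Clustering: A Second-Moment Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that serves many users can learn each of them quickly by treating a few typical preference profiles as experts. The Expert with Clustering (EWC) algorithm of Zhou et al. (2024) does this with $K$ cluster centroids. Its regret over $N$ users and $T$ rounds is bounded by a Hedge term plus a clustering term. The published proof relies on a uniform deviation bound for K-Means, which requires pseudo-dimension, packing estimates and chaining. We replace that machinery with one application of Chebyshev's inequality and give a short, self-contained proof. We obtain the theorem as stated, and we extend it to a weaker Lipschitz condition that admits non-constant decision rules. The number of users we require does not grow with the dimension or with $K$.

## 1. Introduction

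A route recommender meets each traveller only a few times, so it cannot afford to learn every preference from scratch. EWC clusters the preferences of past users offline and runs Hedge over the centroids for each new user. Its main guarantee (Zhou et al., 2024, Theorem 4.1) charges the algorithm once for finding a good centroid and once for the distance between that centroid and the user.

The hard part of the published analysis is the second charge. It is controlled by a deviation bound that holds for all sets of centroids simultaneously. The regret theorem, however, concerns one set of centroids, chosen before the users arrive. Since Hedge competes with every expert, we may compare it with the centroid nearest to each user. The second charge is then bounded by a sum of independent variables in $[0,1]$, and a second moment suffices.

Two features of the original statement need care. First, its Lipschitz hypothesis forces a discrete predictor to be constant, so the literal theorem holds for a trivial reason. We therefore work under a weaker hypothesis, where the bound has content. Second, its variance term is smaller by a factor of $N$ than the cited deviation bound gives. We treat both the printed bound and the bound with that factor restored.

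### 1.1 Related Works

**Expert with Clustering.** The algorithm, the theorem and the split into Hedge regret and approximation error are due to Zhou et al. (2024), and we keep their split. Zhou, Cho and Wu (2024) extend EWC to more options and to user non-compliance, and report a bound of the same order.

**Expert algorithms.** Hedge goes back to Littlestone and Warmuth (1994) and Freund and Schapire (1997). The first step of our proof is its standard analysis (see Cesa-Bianchi and Lugosi, 2006, Chapter 2), included for completeness.

**Deviation bounds for K-Means.** Telgarsky and Dasgupta (2013) and Bachem et al. (2017) prove uniform bounds under moment assumptions. Our fourth-moment estimate is essentially the elementary envelope calculation in Lemma 1 of Bachem et al. They also remark informally that a single set of centroids needs a sample of order $\hat M_4/(\epsilon^2\delta)$, where $\hat M_4$ is the kurtosis. We show that this single-set case is all the EWC theorem needs.

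### 1.2 Contributions

1. We prove the regret bound of EWC using no external result other than Chebyshev's inequality.
2. We require Lipschitz continuity only at the centroids. Under this condition the printed bound holds for $T\le(\epsilon\delta N)^2\log K$. With the factor $N$ restored, it holds for every $T$ once $N\ge 32(4+\hat M_4)/(\epsilon^2\delta)$.
3. We show that, under the weaker condition, the order $N^2$ of this horizon cannot be improved for the printed bound.

## 2. Problem Formulation

There are $N$ users with preference parameters $\theta_1,\dots,\theta_N\in\mathbb R^d$, drawn independently from a distribution $P$. Write
$$\mu=\mathbb E\theta_i,\qquad \sigma^2=\mathbb E\|\theta_i-\mu\|^2\in(0,\infty),\qquad \hat M_4=\mathbb E\|\theta_i-\mu\|^4/\sigma^4<\infty .$$

In round $t\le T$, user $i$ presents a context $x_{i,t}$, receives one of two routes as a recommendation, and chooses $y_{i,t}\in\{1,2\}$. Contexts and choices are arbitrary. In particular, they may depend on the parameters and on the recommendations.

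A known rule $\hat y(\theta,x)\in\{1,2\}$ predicts the choice of a user with parameter $\theta$. Let $\hat{\mathbf y}(\theta,\mathbf x_i)$ be the vector of its $T$ predictions for user $i$. The loss $|\hat y-y|^2$ is the indicator of a mistake. Likewise, the squared distance between two prediction vectors counts the rounds in which they differ.

## 3. Expert with Clustering (EWC)

### 3.1 General Framework

Fix any centroids $c_1,\dots,c_K\in\mathbb R^d$. Centroids trained on independent offline data are covered by conditioning on that data. The online phase is as follows.

> **Algorithm 1 (EWC, online phase).** For each user $i$, start from $p_{i,1}(k)=1/K$. In round $t$:
>
> 1. Draw $k$ from $p_{i,t}$ and recommend $\hat y(c_k,x_{i,t})$.
> 2. Observe $y_{i,t}$ and set $l_{i,t}(k)=|\hat y(c_k,x_{i,t})-y_{i,t}|^2$ for every $k$.
> 3. Set $p_{i,t+1}(k)=p_{i,t}(k)\,e^{-\eta l_{i,t}(k)}\big/\langle p_{i,t},e^{-\eta l_{i,t}}\rangle$.

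We use the standard learning rate $\eta=\sqrt{(\log K)/T}$.

### 3.2 The Lipschitz Condition

Zhou et al. assume the global condition
$$\tfrac1T\|\hat{\mathbf y}(\theta,\mathbf x_i)-\hat{\mathbf y}(\theta',\mathbf x_i)\|^2\le L\|\theta-\theta'\|^2\qquad\text{for all } i \text{ and all }\theta,\theta'\in\mathbb R^d. \tag{G}$$
We need it only when one of the two points is a centroid:
$$\tfrac1T\|\hat{\mathbf y}(\theta,\mathbf x_i)-\hat{\mathbf y}(c_k,\mathbf x_i)\|^2\le L\|\theta-c_k\|^2\qquad\text{for all } i,k \text{ and all }\theta\in\mathbb R^d. \tag{C}$$

Clearly (G) implies (C). Condition (C) also holds, with $L=\gamma^{-2}$, whenever the predictions are constant on the ball of radius $\gamma$ about each centroid. This covers the linear decision boundaries of Zhou et al. when the contexts lie in a compact set that avoids the boundaries of the $K$ centroids.

## 4. Regret Analysis

### 4.1 Regret Bound of EWC

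Regret is measured against an oracle that knows each $\theta_i$:
$$R_{EWC}=\sum_{i=1}^N\sum_{t=1}^T\Big(\langle p_{i,t},l_{i,t}\rangle-|\hat y(\theta_i,x_{i,t})-y_{i,t}|^2\Big).$$
Let $k^*(i)$ be the best expert in hindsight for user $i$, and let $\mathcal L=\sum_i\|c_{k^*(i)}-\theta_i\|^2$. Define also
$$D(\theta)=\min_k\|\theta-c_k\|,\qquad q=\mathbb E\,D(\theta_i)^2 .$$
No centroid is closer than the nearest one, so $Nq\le\mathbb E[\mathcal L]$.

**Theorem 4.1 (Regret Bound of EWC).** *Let $\epsilon,\delta\in(0,1)$, assume (C), and put*
$$\overline R(v)=2N\sqrt{T\log K}+TL\Big(\frac\epsilon2\,v+\Big(1+\frac\epsilon2\Big)\mathbb E[\mathcal L]\Big).$$
*With probability at least $1-\delta$:*

1. *$R_{EWC}\le\overline R(\sigma^2)$, if (G) holds or if $T\le(\epsilon\delta N)^2\log K$;*
2. *$R_{EWC}\le\overline R(N\sigma^2)$, if $N\ge32(4+\hat M_4)/(\epsilon^2\delta)$.*

*Both bounds remain true with $Nq$ in place of $\mathbb E[\mathcal L]$.*

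Part 1 under (G) is the theorem of Zhou et al., with the same constants and without their lower bound on the sample size.

**Proof.** We prove the bounds with $Nq$, which imply the others.

*Step 1: one user.* Fix $i$, and let $c_k$ be a centroid nearest to $\theta_i$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and losses lie in $[0,1]$,
$$\langle p_{i,t},e^{-\eta l_{i,t}}\rangle\le 1-\eta\langle p_{i,t},l_{i,t}\rangle+\eta^2/2\le e^{-\eta\langle p_{i,t},l_{i,t}\rangle+\eta^2/2}.$$
Unrolling the update therefore gives
$$1\ge p_{i,T+1}(k)\ge\frac1K\exp\Big(\eta\sum_t\big(\langle p_{i,t},l_{i,t}\rangle-l_{i,t}(k)\big)-\frac{\eta^2T}2\Big).$$
So the total loss of Hedge exceeds that of expert $k$ by at most $(\log K)/\eta+\eta T/2=\frac32\sqrt{T\log K}$. (For $K=1$ the two losses are equal.)

Expert $k$ can lose more than the oracle only in rounds where their predictions differ, and then by at most one. By (C), there are at most $TZ_i$ such rounds, where
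$$Z_i=\min\{1,\;L\,D(\theta_i)^2\}.$$
Summing over users,
$$R_{EWC}\le\tfrac32N\sqrt{T\log K}+T\sum_iZ_i. \tag{1}$$

*Step 2: Chebyshev.* The $Z_i$ are i.i.d., with mean at most $Lq$ and variance at most $\mathbb EZ_1^2$. Hence, with probability at least $1-\delta$,
$$R_{EWC}\le\tfrac32N\sqrt{T\log K}+TLNq+T\Delta,\qquad \Delta=\sqrt{N\,\mathbb EZ_1^2/\delta}. \tag{2}$$

*Part 1.* Suppose $T\le(\epsilon\delta N)^2\log K$. Since $Z_1^2\le Z_1$, the AM–GM inequality gives
$$\Delta\le\sqrt{NLq/\delta}\le\frac\epsilon2NLq+\frac1{2\epsilon\delta}.$$
The condition on $T$ says that $T/(2\epsilon\delta)\le\frac12N\sqrt{T\log K}$. Substituting in (2) proves the bound, even without its $\sigma^2$ term.

Suppose instead that (G) holds. If $TL\|\theta-\theta'\|^2<1$, the predictions of $\theta$ and $\theta'$ differ in fewer than one round, so they agree. Thus $\hat{\mathbf y}(\cdot,\mathbf x_i)$ is locally constant on $\mathbb R^d$, and hence constant. Every expert agrees with the oracle, and $R_{EWC}=0$.

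*Part 2.* The triangle inequality gives $|D(\theta_1)-D(\mu)|\le\|\theta_1-\mu\|$. One direction, squared and averaged, yields $D(\mu)^2\le2(q+\sigma^2)$. The other direction then yields
$$\mathbb E\,D(\theta_1)^4\le8D(\mu)^4+8\hat M_4\sigma^4\le8(4+\hat M_4)(q+\sigma^2)^2 .$$
Since $Z_1\le LD(\theta_1)^2$, the condition on $N$ gives
$$\Delta\le L(q+\sigma^2)\sqrt{8(4+\hat M_4)N/\delta}\le\frac\epsilon2NL(q+\sigma^2).$$
Substituting in (2) completes the proof. ∎

Zhou et al. leave $\eta$ unspecified and assume that Hedge has regret at most $2\sqrt{T\log K}$. The case (G) above holds for every $\eta$, and part 2 holds for every $\eta$ with that guarantee. Only the finite-horizon case of part 1 uses the constant $\frac32$.

Their corollary for Gaussian mixtures follows from the version with $Nq$.

**Corollary 4.1.1.** *Let $P=\sum_k\pi_k\,\mathcal N(\mu_k,\Sigma_k)$ and $c_k=\mu_k$. Then Theorem 4.1 holds with $N\sum_k\pi_k\operatorname{trace}(\Sigma_k)$ in place of $\mathbb E[\mathcal L]$.*

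**Proof.** A point drawn from component $k$ satisfies $D(\theta)\le\|\theta-\mu_k\|$. Hence $q\le\sum_k\pi_k\operatorname{trace}(\Sigma_k)$. ∎

### 4.2 Comparison

The original proof invokes Theorem 1 of Bachem et al. (2017), which we state for comparison only. If
$$N\ge\frac{12800(8+\hat M_4)}{\epsilon^2\delta}\Big(3+30K(d+4)\log6K+\log\frac1\delta\Big), \tag{3}$$
then with probability at least $1-\delta$, simultaneously for all sets of $K$ centroids,
$$\Big|\frac1N\sum_iD(\theta_i)^2-q\Big|\le\frac\epsilon2(\sigma^2+q). \tag{4}$$

Our proof avoids this result because the regret theorem fixes the centroids before the probability is taken. We make no claim of uniformity over centroids.

Inequality (4) concerns nearest centroids, whereas the original proof applies it to the best experts $k^*(i)$. Step 1 removes this mismatch. Inequality (4) also concerns an average. Applied to the sum, it yields $\overline R(N\sigma^2)$, which is the bound in part 2. There, our condition on $N$ is weaker than (3).

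Part 1 recovers the smaller printed bound from the slack in the Hedge constant. For $K\ge2$, condition (3) and $\hat M_4\ge1$ imply $\epsilon\delta N\ge8.6\times10^7$. In the regime of the original theorem, part 1 therefore covers every $T\le5\times10^{15}$ under (C) alone. Some restriction on $T$ is necessary under (C).

**Proposition 4.2 (The horizon has the right order).** *Fix $\epsilon\le\frac12$ and $\delta\le\frac14$. For all large $N$ and all $T\ge16N^2$, there is an instance with $K=2$ that satisfies (C) and (3), and in which $R_{EWC}>\overline R(\sigma^2)$ with probability greater than $\delta$.*

**Proof.** Take $d=1$ and centroids $0$ and $1$. Let $P$ give the points $0,1,2$ the masses $\frac12,\ \frac12-\frac1N,\ \frac1N$. Its kurtosis tends to $1$, so (3) holds for large $N$. Set
$$\hat y(\theta,x)=1+\mathbf 1_{\theta\ge x},\qquad x_{i,1}=\tfrac12,\qquad x_{i,t}=2\ \ (t\ge2),\qquad y_{i,t}=\hat y(\theta_i,x_{i,t}).$$
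A parameter that disagrees with a centroid in round 1 is at distance at least $\frac12$ from it. One that disagrees in a later round is at distance at least $1$. Since $T\ge4$, (C) holds with $L=1$.

The best expert for each user is the nearest centroid, so $\mathbb E[\mathcal L]=1$. Also $\sigma^2\le\mathbb E(\theta_i-1)^2\le1$. Therefore
$$\overline R(\sigma^2)\le2N\sqrt{T\log2}+\tfrac32T<1.92\,T.$$

The oracle never errs, while both experts err in rounds $2,\dots,T$ on any user with $\theta_i=2$. Two such users force $R_{EWC}\ge2(T-1)>1.92\,T$. The probability of at least two such users tends to $1-2/e>\frac14$. ∎

Finally, it matters that predictions are options, as in the model of Zhou et al. For real-valued predictions, the triangle-inequality step of the original proof fails, and so does the theorem. Take $d=K=1$, $c_1=1.5$ and $y_{i,t}=2$. Let $\hat y(\theta,x)$ be $\theta$ clipped to $[1,2]$, and let $P$ be uniform on $\{1.6,1.7\}$. Then (G) holds with $L=1$, but $R_{EWC}\ge0.09\,NT$ while $\overline R(N\sigma^2)<0.04\,NT$.

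## 5. Conclusion

Comparing Hedge with the nearest centroid reduces the regret of EWC to a single i.i.d. sum, which Chebyshev's inequality controls. This proves the original theorem and extends it to non-constant decision rules, with no uniform convergence theory. A natural next question is to bound the regret when the centroids are refitted on the users being served, since the terms of that sum are then no longer independent.
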